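\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bi}{\mathbf{i}}

\title{Predicting Sources with a Long Memory:\\ One Tape Is Easy, Two Are Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study next-symbol prediction for sequences produced by an unknown machine with a large hidden memory. We show that every probabilistic Turing machine with one work tape, or with two stacks, that runs in linear time can be learned in polynomial time to any fixed average error. If the machine has $n$ states and emits strings of length $L$ over a fixed alphabet, then $(nL)^{O(1/\eps^2)}$ time and examples suffice to come within KL error $\eps$ per symbol of the optimal predictor. The tape is never observed, the transition probabilities are arbitrary, and the machine may consult an adversarial prompt and its own earlier output. The guarantee follows from a regret bound that holds on all data. When the machine uses $S$ tape cells and consults nothing else, a single sequence of length $(nS)^{O_\eps(1)}$ is enough, whereas the guarantee of Sharan, Kakade, Liang and Valiant for Hidden Markov Models calls for a length exponential in $S$.

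We complement this with two lower bounds. The exponent $1/\eps^2$ is optimal for one tape. For two tapes, or three stacks, no polynomial-time algorithm reaches error $1/192$. Both bounds are unconditional for statistical query algorithms, and they hold for all efficient algorithms under the planted CSP conjecture previously used for Hidden Markov Models.
\end{abstract}

\section{Tapes, Stacks, and Prediction}

Suppose that a sequence $x_1,x_2,\dots$ is produced by an unknown randomized machine, and that we must announce a distribution for each symbol before seeing it. The machine may write down information now and use it much later, and we never see what it has written. This paper asks: \emph{Which kinds of hidden memory can an efficient predictor cope with?}

Sharan, Kakade, Liang and Valiant \cite{SKLV} answered this question for small memories. A Hidden Markov Model (HMM) with $n$ states can be predicted with average KL error $\eps$ from its last $\log n/\eps$ symbols. Over an alphabet of size $d$ this gives a learning algorithm of cost $d^{O(\log n/\eps)}$, although learning the HMM itself is hard. The reason is that at most $\log n$ bits of information pass from the past to the future.

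That reason disappears once the source has a stack or a tape, as in the memory-augmented models of \cite{GWD,JM}. A source that emits $S$ random bits and then emits them again in reverse order passes $S$ bits to the future, and any predictor limited to a window of length $o(S)$ has error close to $1/2$. Several questions arise for such sources:
\begin{itemize}
\item Is efficient prediction possible when the past and future share a great deal of information?
\item Does the difficulty depend on the size of the hidden memory, or on how it is accessed?
\item At what point does prediction with small average error become intractable?
\end{itemize}

We answer these questions for stacks and tapes. A \emph{two-stack source} is a probabilistic machine with $n$ control states and two hidden stacks of bits. It receives a prompt $u$ and emits a text $x$, both of length $L$, and it may look up any part of $u$ or of its earlier output. We call the pair $(u,x)$ a \emph{document}. Two stacks simulate a tape with constant slowdown, so the model contains probabilistic Turing machines with one work tape. Precise definitions are in Section~\ref{sec:defs}.

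\begin{theorem}\label{thm:main}
Let texts be generated, from arbitrary prompts, by a two-stack source with $n$ states that runs in time $T=\tau L$. For every $0<\eps\le 1/2$ there is an
\[
\ell=O\big(\tau^2\log(nT)/\eps^2\big)
\]
and a predictor, depending only on $d$, $L$ and $\ell$, that spends time $d^{O(\ell)}$ per document and has average KL error at most $\eps$ over the first $M$ documents, for every $M\ge d^{C\ell}$. Here $C$ is an absolute constant.
\end{theorem}

For a fixed alphabet and a linear-time source, the cost is $(nL)^{O(1/\eps^2)}$. The error is measured against the optimal predictor, which knows the machine and has unlimited computing power. Theorem~\ref{thm:main} follows from a stronger statement that makes no assumption on the data. Write $P_T(x\mid u)$ for the probability that a source emits $x$ within time $T$, and $q^i(x\mid u)$ for the probability that the predictor assigns to the text $x$ in round $i$.

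\begin{theorem}\label{thm:regret}
Let $2\lceil\log L\rceil\le\ell\le L$. There is an online predictor, depending only on $d$, $L$ and $\ell$ and spending time $d^{O(\ell)}$ per document, with the following property. For all documents $(u^1,x^1),\dots,(u^M,x^M)$, all $T\ge L$, and all two-stack sources with $n$ states such that $2\lceil\log(nT)\rceil\le\ell$,
\[
\sum_{i=1}^M\log\frac1{q^i(x^i\mid u^i)}\;\le\;\sum_{i=1}^M\log\frac1{P_T(x^i\mid u^i)}\;+\;CMT\sqrt{\frac{\log(nT)}{\ell}}\;+\;d^{C\ell},
\]
where $C$ is an absolute constant.
\end{theorem}

If the source uses bounded space, it need not be restarted, and one long sequence suffices.

\begin{corollary}\label{cor:single}
Consider a two-stack source with $n$ states that makes no lookups and runs forever. Suppose that it never stores more than $S$ bits, and that from every reachable configuration and for every $j$ it emits its next $j$ symbols within $\tau(j+S)$ steps, where $S,\tau\ge1$ are integers. For every $0<\eps\le1/2$ there is an $\ell=O(\tau^2\log(nS\tau/\eps)/\eps^2)$ and a predictor that spends time $d^{O(\ell)}$ per symbol and has average KL error at most $\eps$ on every prefix of length at least $d^{C\ell}$.
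\end{corollary}

Such a source is an HMM with $n2^{O(S)}$ hidden states, for which the bound of \cite{SKLV} is $d^{O((S+\log n)/\eps)}$. For fixed $d$, $\tau$ and $\eps$, Corollary~\ref{cor:single} makes the dependence on $S$ polynomial. One example is a hidden probabilistic cellular automaton on a line of $S$ binary cells, with a different unknown rule at each cell, whose successive rows are observed through noise.

\subsection{Interpretation of the Model}

The number of states should be thought of as large. With $n=\mathrm{poly}(L)$, the control can hold a constant number of counters and pointers, and can apply an arbitrary secret table to them at every step. Enumerating machines would therefore take exponential time. The movement of the tape head may also be random, so the positions that depend on one another can change from one document to the next.

Both the time bound and the averaging are needed, if pseudorandom generators exist. Given polynomial time per symbol, a one-tape source could emit a pseudorandom text of low entropy. Even in linear time it can emit a pseudorandom prefix of length $L^{\Omega(1)}$, so small error per \emph{document} is out of reach. Theorem~\ref{thm:main} says that such behavior cannot add a constant to the loss per symbol.

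\subsection{Implications of Theorems~\ref{thm:main} and~\ref{thm:regret}}

A predictor that announces the likeliest symbol pays at least one bit of log-loss for each mistake. Now take any length-preserving function computed in linear time by a Turing machine with an input tape, one work tape and a one-way output tape. Theorem~\ref{thm:main} learns it from input--output pairs alone, for arbitrary inputs, in polynomial time, up to an $\eps$ fraction of next-symbol mistakes. No trace of the computation is needed.

The results also sharpen a warning in \cite{SKLV}, that low average error is weak evidence of having captured the structure of a sequence. Our predictor has no stack and makes no attempt to recover the machine. It takes a weighted vote among rules that each involve $O(\ell)$ symbols, located in a few scattered windows. In average error, this vote competes with a Turing-complete class of generators, provided they run in linear time.

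\subsection{Lower bounds}

The exponent in Theorem~\ref{thm:main} is $1/\eps^2$, against $1/\eps$ for HMMs, and the theorem stops at two stacks. We show that both features are inherent. We assume the conjecture of Feldman, Perkins and Vempala \cite{FPV} on planted constraint satisfaction problems (CSPs), which is also the assumption of \cite{SKLV}. It appears as Conjecture~\ref{conj} in Section~\ref{sec:one}. In the next two theorems the sources are binary, make no lookups, have $L\le n$, and run in time $\tau_0L$ for an absolute constant $\tau_0$.

\begin{theorem}\label{thm:one}
Assume Conjecture~\ref{conj} and fix $0<\eps\le1/128$. Any algorithm that runs in time polynomial in $n$, of any degree, and learns all $n$-state one-tape sources to average KL or $\ell_1$ error $\eps$ needs $n^{\Omega(1/\eps^2)}$ documents for infinitely many $n$.
\end{theorem}

\begin{theorem}\label{thm:two}
Assume Conjecture~\ref{conj}. No algorithm running in time polynomial in $n$ learns all $n$-state three-stack sources to average KL or $\ell_1$ error $1/192$. The same holds for two-tape sources.
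\end{theorem}

Section~\ref{sec:sq} proves versions of both theorems, with no assumption, for statistical query algorithms. For binary linear-time sources with $L\le\mathrm{poly}(n)$, the cost of reaching a fixed KL error $\eps$ is thus as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Hidden storage & Cost & Reference\\ \hline
none (HMM) & $n^{O(1/\eps)}$ & \cite{SKLV}\\
one tape, or two stacks & $n^{\Theta(1/\eps^2)}$ & Theorems~\ref{thm:main} and~\ref{thm:one}\\
two tapes, or three stacks & not polynomial for $\eps\le1/192$ & Theorem~\ref{thm:two}\\ \hline
\end{tabular}
\end{center}

\subsection{Future Directions}

We do not know whether the space bound can be removed from Corollary~\ref{cor:single}. Our predictor learns a separate rule for each placement of its windows, and a single sequence with unbounded dependencies may never repeat a placement. Our bounds match only for constant $\tau$, and we have not determined the best dependence on $\tau$. It would also be useful to base Theorem~\ref{thm:two} on a more standard cryptographic assumption, and to find natural conditions under which the few relevant windows can be located without trying all of them.

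\subsection{Related Work}

\paragraph{Prediction with Small Memory.}
The closest work is \cite{SKLV}, from which we take the question, the error measure, and the idea of building hard sources from planted CSPs and linear codes. Earlier, Feder, Merhav and Gutman \cite{FMG} showed that Markov predictors match finite-state predictors on every individual sequence. Cifuentes et al.\ \cite{CFBM} recently extended this to probabilistic, quantum and counter automata, and showed that it fails for a single stack. Han, Jiang and Wu \cite{HJW} study the minimax risk of predicting HMMs. We know of no earlier polynomial-time guarantee for arbitrary sources with a hidden tape.

\paragraph{Universal Prediction and Learning Machines.}
Solomonoff's predictor \cite{Sol} competes with all machines but is not computable. Its analogues for polynomial-time sources are tied to the nonexistence of cryptography \cite{IL,KMRRSS}. Kosoy \cite{Kos} gives efficient predictors for highly repetitive deterministic sequences, with much smaller mistake bounds than ours. General computations become efficiently learnable when their intermediate steps are included in the data \cite{Mal,JVB}. In our setting those steps are hidden.

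\paragraph{Computation Graphs.}
It is classical that the computation graph of two stacks is planar. Together with the separator theorem \cite{LT}, this was used to simulate one machine by another \cite{Li,GKS}. Applebaum, Ishai and Kushilevitz \cite{AIK} study the power and limits of planar computation in cryptography. The new difficulty here is that the graph, the gates and the values on the wires are all unknown. Our lower bound for three stacks borrows the use of M\"obius maps from the construction of monotone expanders \cite{BY,DW}, although we need only large girth, which is much easier. It borrows a recursive layout from Spielman's codes \cite{Spi}.

\paragraph{Online Learning.}
Our predictor is assembled from known components. Lemma~\ref{lem:vote} is the specialists algorithm of Freund, Schapire, Singer and Warmuth \cite{FSSW}. Lemma~\ref{lem:learn} uses a linearized multiplicative update similar to Soft-Bayes \cite{OLL}, computed by a recursion over trees in the manner of \cite{HS}.

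\section{Proof Sketch of Theorem~\ref{thm:regret}}

For an HMM, one cuts time into intervals of length $\ell$ and pays $\log n$ bits to learn the state at each cut. This fails for a stack, because every bit popped in an interval may have been pushed outside it. We therefore cut a run into pieces that are not intervals.

Group the steps of a run into segments of duration about $c=\log(nT)$. Join two segments if they are consecutive, or if one pops a bit that the other pushed. With two stacks this graph is planar. Removing an $O(\sqrt{c/\ell})$ fraction of the segments then leaves pieces of duration at most $\ell$. Each removed segment exchanges $O(c)$ bits with the rest of the run, counting its stack traffic, its control states and its location. So $O(T\sqrt{c/\ell})$ bits of advice let us simulate each piece on its own. Each piece writes at most $\ell$ symbols, in a few windows.

Two obstacles remain. First, the partition into pieces depends on the hidden run, and there are exponentially many partitions. We avoid searching for it. We keep one expert for each small collection of windows, and let it vote only inside those windows. The vote competes with every partition at once.

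Second, we cannot tell in which documents a given collection of windows really was a piece, so we cannot select the training data for its expert. We train it on all documents, and prove a guarantee for a sum of likelihood \emph{ratios} in place of the usual sum of their logarithms. All terms of this sum are nonnegative, so the guarantee persists on the unknown subset of documents that matters.

\section{Definitions and Notation}\label{sec:defs}

Logarithms are to base $2$. The alphabet $\Sigma$ has size $d\ge2$, and a document is a pair $(u,x)\in\Sigma^L\times\Sigma^L$ with $L\ge2$. Let $b=\max\{1,\lfloor\log_dL\rfloor\}$. Then $L\le d^{2b}$, and $d^b\le L$ whenever $b\ge2$. We cut both $u$ and $x$ into \emph{blocks} of $b$ consecutive positions, the last of which may be shorter.

\begin{definition}
An \emph{$s$-stack source} has $n$ states, a distribution for the initial state, and $s$ stacks of bits, which start empty. Each state makes at most one fixed request: to pop a given stack, or to look up a given block. A pop removes and returns the top bit, or reports that the stack is empty. A lookup returns a block of $u$, or the part of a block of $x$ that has been emitted so far.

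In one step, the request of the current state is answered, and the source then \emph{draws} a next state and an action from a distribution that depends arbitrarily on the current state and the answer. The action is to push a bit on one stack, to emit a symbol, or to do nothing. A step takes time $b$ if it makes a lookup and time $1$ otherwise. The source stops after emitting $L$ symbols. It \emph{runs in time $T$} if $\sum_xP_T(x\mid u)=1$ for every $u$.
\end{definition}

Sources with tapes are defined in the same way, with requests that read the scanned bit and actions that write or move a head. A tape over any fixed alphabet is simulated by two stacks, holding its left and right parts, at the price of constant factors in time and states. A two-way input head is simulated by keeping its position and the three surrounding blocks in the state. This multiplies $n$ by $\mathrm{poly}(L,d)$ and the time by a constant.

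A predictor sees the earlier documents, the prompt $u$ and the prefix $x_{<t}$, and announces a distribution $q_t$ for $x_t$. We put $q(x\mid u)=\prod_tq_t(x_t)$. If $p_t$ is the true conditional distribution of $x_t$, the \emph{average KL error} on a document is
\[
\frac1L\sum_{t=1}^L\E\,D_{KL}(p_t\,\|\,q_t)=\frac1L\,\E\log\frac{P_T(x\mid u)}{q(x\mid u)}.
\]
The average $\ell_1$ error is $\frac1L\sum_t\E\|p_t-q_t\|_1$. By Pinsker's inequality, KL error $\eps$ implies $\ell_1$ error $O(\sqrt\eps)$. An algorithm \emph{learns} a source to error $\eps$ from $M$ documents if, after seeing $M$ independent documents, it has error at most $\eps$ on a fresh one. For i.i.d.\ documents, Theorem~\ref{thm:main} gives such an algorithm by stopping at a uniformly random round.

Our running times count arithmetic operations.\footnote{The predictor never subtracts. Hence floating-point numbers whose length is linear in the total number of operations reproduce its predictions with negligible relative error, and $d^{O(\ell)}$ documents are processed with $d^{O(\ell)}$ bit operations.}

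\section{Predicting Well with Scattered Windows}\label{sec:upper}

Fix $\ell$ with $2\lceil\log L\rceil\le\ell\le L$. A \emph{scope} is a nonempty union of blocks of $x$ that has at most $\ell$ positions. There are at most $(L+1)^{2\ell/b}=d^{O(\ell)}$ scopes. If the scope $A$ consists of $\iota(A)$ maximal intervals, we give it the prior weight
\[
\pi(A)=(2L)^{-2\iota(A)}.
\]
At most $L^{2\iota}$ scopes have $\iota$ intervals, so $\sum_A\pi(A)\le1$.

\begin{definition}
A \emph{reader} for a scope $A$ is a randomized procedure that guesses the symbols $x_t$, $t\in A$, in increasing order of $t$. It may make at most $\ell/b$ adaptive lookups in total. While $x_t$ is the next symbol to be guessed, lookups are answered from $u$ and $x_{<t}$. For a reader $R$, we write $R(u,x)$ for the probability that all its guesses are correct.
\end{definition}

The first lemma is the heart of the proof and the only place where the number of stacks matters. It is proved in Appendix~\ref{app:cut}. The readers in it depend only on the source and $T$, while the partition may depend on the document.

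\begin{lemma}\label{lem:cut}
Consider a two-stack source with $n$ states and a time $T\ge L$ with $2\lceil\log(nT)\rceil\le\ell$. There are readers $R_A$, one for each scope, such that for every document $(u,x)$ some partition $\Pi$ of $\{1,\dots,L\}$ into scopes satisfies
\[
P_T(x\mid u)\le2^{K}\prod_{A\in\Pi}\pi(A)^2R_A(u,x),\qquad K=O\Big(T\sqrt{\log(nT)/\ell}\Big).
\]
\end{lemma}

\subsection{Learning one scope}

\begin{lemma}\label{lem:learn}
For each scope $A$ there is an online algorithm that chooses a reader $p^i_A$ before seeing the $i$th document, such that for all documents and every reader $R$ for $A$,
\[
\sum_{i=1}^M\frac{R(u^i,x^i)}{p_A^i(u^i,x^i)}\le3M+d^{O(\ell)}.
\]
For $t\in A$, let $p^i_{A,t}$ be the distribution of the guess for $x_t$, conditioned on all earlier guesses being correct. It has full support and depends on the $i$th document only through $u^i$ and $x^i_{<t}$. Running the algorithm and computing these distributions takes time $d^{O(\ell)}$ per document.
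\end{lemma}

\begin{proof}
A \emph{history} is a sequence of moves, each of which is either a guess or a pair consisting of a block and an answer in $\Sigma^{\le b}$. It has at most $\ell/b$ lookups, and it is \emph{terminal} once it has $|A|$ guesses. There are at most $2L\cdot2d^b\le4d^{3b}$ pairs, so the histories form a tree with
\[
H\le2^{2\ell+1}d^\ell(4d^{3b})^{\ell/b}=d^{O(\ell)}
\]
nodes. A deterministic reader is a rooted subtree that keeps, at each of its nonterminal nodes, either one guess or all answers for one block. There are at most $2^H$ deterministic readers, and every reader is a mixture of them. A history \emph{fits} a document if its guesses are correct and its answers are the true ones. A deterministic reader $\phi$ contains exactly one fitting terminal history if $\phi(u,x)=1$, and none otherwise.

Keep a weight $\lambda(h)$, initially $1$, for each terminal history $h$. Let $\lambda(\phi)$ be the product of the weights of the terminal histories in $\phi$. With probability $1/2$ the reader $p_A^i$ guesses uniformly at random. Otherwise it runs a deterministic reader chosen with probability proportional to $\lambda(\phi)$. Abbreviate $p^i=p^i_A(u^i,x^i)$ and $\phi^i=\phi(u^i,x^i)$, and put $\gamma=d^{-\ell}/2\le p^i$. After the $i$th document, multiply $\lambda(h)$ by $1+\gamma/p^i$ for every terminal $h$ that fits.

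This multiplies $\lambda(\phi)$ by $1+\gamma\phi^i/p^i$. The weighted mean of $\phi^i$ is at most $2p^i$, so $\sum_\phi\lambda(\phi)$ grows by a factor of at most $1+2\gamma$. Since $z\le\log(1+z)$ on $[0,1]$, every $\phi$ satisfies
\[
\gamma\sum_{i=1}^M\frac{\phi^i}{p^i}\le\sum_{i=1}^M\log\Big(1+\frac{\gamma\phi^i}{p^i}\Big)\le H+M\log(1+2\gamma)\le H+3\gamma M.
\]
Dividing by $\gamma$ and averaging over $\phi$ gives the inequality.

For the running time, let $Z(h)=\lambda(h)$ at terminal histories, and elsewhere let
\[
Z(h)=\sum_{a\in\Sigma}Z(h,a)+\sum_{\text{blocks }\alpha}\ \prod_{z\in\Sigma^{\le b}}Z\big(h,(\alpha,z)\big),
\]
omitting the second sum if no lookups remain. By induction, $Z(h)$ is the total weight of the deterministic continuations from $h$. Running a random $\phi$ is therefore the same as choosing, at each history, a guess or a block with probability proportional to its term in this formula. This gives the probability of every fitting history. Summing these probabilities and mixing with the uniform guesser gives $p^i_{A,t}$.
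\end{proof}

\subsection{Combining the scopes}

We now define the predictor. It runs the algorithm of Lemma~\ref{lem:learn} for every scope. At the start of document $i$ it sets $w_A=\pi(A)$ for all $A$. At position $t$ it announces
\[
q^i_t=\frac{\sum_{A\ni t}w_A\,p^i_{A,t}}{\sum_{A\ni t}w_A}.
\]
After seeing $x^i_t$, it multiplies $w_A$ by $p^i_{A,t}(x^i_t)/q^i_t(x^i_t)$ for each $A\ni t$. The time per document is $d^{O(\ell)}$.

\begin{lemma}\label{lem:vote}
For every partition $\Pi$ of $\{1,\dots,L\}$ into scopes, $q^i(x^i\mid u^i)\ge\prod_{A\in\Pi}\pi(A)\,p^i_A(u^i,x^i)$.
\end{lemma}

\begin{proof}
Each update preserves $\sum_Aw_A$, so $w_A\le1$ throughout. At the end of the document, $w_A=\pi(A)\,p_A^i(u^i,x^i)/\prod_{t\in A}q^i_t(x^i_t)$. Multiply the inequalities $w_A\le1$ over $A\in\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We may assume that $P_T(x^i\mid u^i)>0$ for all $i$. Let $\Pi_i$ be the partition that Lemma~\ref{lem:cut} provides for document $i$. By Lemmas~\ref{lem:cut} and~\ref{lem:vote} and the inequality $\log z\le z$,
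\[
\log\frac{P_T(x^i\mid u^i)}{q^i(x^i\mid u^i)}
\le K+\sum_{A\in\Pi_i}\log\frac{\pi(A)R_A(u^i,x^i)}{p_A^i(u^i,x^i)}
\le K+\sum_{\text{all scopes }A}\pi(A)\frac{R_A(u^i,x^i)}{p_A^i(u^i,x^i)}.
\]
The last expression does not involve $\Pi_i$. Summing over $i$ and applying Lemma~\ref{lem:learn} bounds the regret by $MK+3M+d^{O(\ell)}$. The term $3M$ is absorbed because $T\ge\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell=\lceil C'\tau^2\log(nT)/\eps^2\rceil$ for a large constant $C'$. If $\ell\le L$, take expectations in Theorem~\ref{thm:regret} and divide by $ML$. For $M\ge d^{C\ell}$ the error is at most $C\tau\sqrt{\log(nT)/\ell}+1/L\le\eps$. If $\ell>L$, use Laplace's add-one rule on whole texts, separately for each prompt. Its total regret against any conditional distribution is at most $d^{2L}\log(M+1)$. This is at most $\eps M$ for $M\ge d^{C\ell}$ and $C$ large.
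\end{proof}

Corollary~\ref{cor:single} is proved in Appendix~\ref{app:single}.

\section{Lower Bound for One Tape}\label{sec:one}

A \emph{$k$-clause} on $v$ variables is a tuple $\bi$ of $k$ distinct variables together with a sign vector $\mathbf{s}\in\F_2^k$. Let $Q$ be a distribution on $\F_2^k$ and let $\sigma^*\in\F_2^v$ be an assignment. A \emph{planted} clause with noise $\eta$ has a uniform tuple $\bi$. With probability $1-\eta$ its signs are $\mathbf{s}=\sigma^*(\bi)+z$ with $z\sim Q$, and otherwise they are uniform.

\begin{conjecture}[\cite{FPV}, in the form used in \cite{SKLV}]\label{conj}
Fix $k$, $0<\eta<1$, and a distribution $Q$ that is $(r-1)$-wise uniform but not $r$-wise uniform. A polynomial-time algorithm that, for every $\sigma^*$, distinguishes independent planted clauses from independent uniform clauses with probability $2/3$ needs $\tilde\Omega(v^{r/2})$ clauses.
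\end{conjecture}

The conjecture is proved for statistical algorithms in \cite{FPV}, and it is supported by sum-of-squares lower bounds \cite{KMOW}.

\subsection{The Lower Bound Construction}\label{sec:family}

The \emph{distance} of a matrix $\bG\in\F_2^{m\times k}$ is the least Hamming weight of $y^\top\bG$ over $y\ne0$. Positive distance implies full row rank. A \emph{program} for $\bG$ is a straight-line computation of $z\mapsto\bG z$ with four registers and a given set of stacks or tapes. One instruction loads the next input, clears a register, adds one register to another, performs one stack or tape operation, or outputs a register. All loads come before all outputs.

Fix a matrix $\bG$ of positive distance with a program of length at most $C_1k$, and let $w$ be large. A \emph{key} $\sigma$ consists of $k$ tables $\sigma_1,\dots,\sigma_k:\{0,1\}^w\to\F_2^w$. For $\bi=(i_1,\dots,i_k)$, let $\sigma(\bi)$ be the $k\times w$ matrix with rows $\sigma_a(i_a)$. The source $\cM_\sigma$ first emits $k$ uniform $w$-bit words $\bi$. It then emits, row by row, the $m\times w$ matrix $\bG\sigma(\bi)$, in which each column is independently replaced by a uniform column with probability $\eta=1/8$. Thus $L=(k+m)w$. Using $w$ columns makes the predictable part of the text as long, per word, as the random part. This is what lets the construction work over a binary alphabet.

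To implement $\cM_\sigma$, run the program on $w$-bit words. The $a$th load emits $i_a$ and puts $\sigma_a(i_a)$ in a register, with the tables built into the transitions. The state holds the four registers, the word $i_a$, the set of noisy columns, and two counters with $O(C_1kw)$ joint values. Hence $n=2^{7w}$ states suffice for large $w$. Each instruction takes $O(w)$ steps, so the source runs in time $O(C_1L)$, and it has the same kind of storage as the program.

\begin{lemma}\label{lem:reduction}
Assume Conjecture~\ref{conj}. If $\bG$ has distance $r\ge1$ and $\eps\le m/(64k)$, then no algorithm with running time polynomial in $n$ learns every $\cM_\sigma$ to average KL or $\ell_1$ error $\eps$ from $n^{r/21}$ documents for all large $w$.
\end{lemma}

The proof is a hybrid argument over the columns and appears in Appendix~\ref{app:reduction}. It remains to find matrices of large distance with short programs.

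\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $m=\lfloor1/(128\eps)\rfloor$. A uniformly random $m\times2m$ matrix has distance at most $m/5$ with probability at most $2^m\cdot2^{2mH_2(1/10)}/2^{2m}<1$, where $H_2$ is the binary entropy function. Fix a matrix $\bG_0$ of larger distance. Let $\bG$ be the map that splits $k=2m^2$ inputs into $2m$ groups of size $m$, sums each group, and applies $\bG_0$ to the sums. Its distance is at least $m^2/5$.

A one-tape program writes the $2m$ sums on the tape and then sweeps over them once for each output. Its length is $O(m^2)=O(k)$. Since $m/(64k)=1/(128m)\ge\eps$, Lemma~\ref{lem:reduction} applies with $r=\Omega(1/\eps^2)$.
\end{proof}

\section{Lower Bound for Two Tapes and Three Stacks}

With one more stack we can make the distance arbitrarily large while keeping $m/k$ constant. A matching between two ordered sets is \emph{monotone} if it preserves their order. The following lemma is proved in Appendix~\ref{app:girth}.

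\begin{lemma}\label{lem:girth}
For every $r\ge2$ there is an integer $a$ and a bipartite graph with $a$ left vertices, $2a$ right vertices and $6a$ edges that is a disjoint union of seven monotone matchings and has no cycle of length at most $r$.
\end{lemma}

Placing copies of this graph side by side gives, for every multiple $\nu$ of $3a$, a graph with $\nu$ vertices and $2\nu$ edges that is again a union of seven monotone matchings with no short cycle. We use it to \emph{double} a list of $\nu$ values. The values are assigned to the vertices, and the new list has one entry per edge, equal to the sum of its endpoints plus a fresh input. The assignment to vertices and the order of the new list may be any fixed ones.

\begin{lemma}\label{lem:double}
A list of length $\nu$ can be doubled with $O(\nu)$ instructions on three stacks, and also on two tapes. The implied constant does not depend on $r$.
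\end{lemma}

\begin{proof}
Suppose the list is on stack 3. Move a third of it to stack 1 and the rest to stack 2. Regard these as the left and right values, in increasing order from the top. For each matching, do the following.
\begin{enumerate}
\item Move everything to stack 3, interleaving stacks 1 and 2 so that the two endpoints of each edge are moved consecutively. Monotonicity makes this possible. After each such pair, push its sum.
\item Empty stack 3, returning the right values to stack 2 and everything else to stack 1. The two reversals restore the order of the vertex values on both stacks.
\end{enumerate}
Each round handles at most $3\nu$ entries, whose locations are known in advance. After the seventh round, empty stacks 1 and 2, discard the vertex values, and push each sum plus a fresh input on stack 3.

Now suppose the list is on tape 2. Copy its first third to tape 1, leaving seven free cells after each value. For each matching, sweep both heads from left to right, write each sum in a free cell after its left endpoint, and rewind. Finally copy the sums to tape 2, adding a fresh input to each.
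\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Fix $r\ge2$, take $a$ from Lemma~\ref{lem:girth}, and let $g=\lceil\log r\rceil$ and $m=3a2^g$. The program first forms a list $\xi_0$ of $3a$ values, each the sum of $2^g$ fresh inputs. It then doubles the list $g$ times and outputs the result $\xi_g$. Thus $\xi_j=B_j\xi_{j-1}+z_j$, where $B_j$ is an edge--vertex incidence matrix and $z_j$ is a vector of fresh inputs. The list lengths grow geometrically, so there are $m\le k\le3m$ inputs and $O(m)$ instructions, with an absolute constant.

We claim that the resulting matrix has distance at least $r$. Given $y_g\ne0$, define $y_{j-1}=B_j^\top y_j$. Then
\[
y_g^\top\xi_g=y_0^\top\xi_0+\sum_{j=1}^gy_j^\top z_j,
\]
and the terms on the right involve disjoint sets of inputs. If $y_0\ne0$, the first term involves at least $2^g\ge r$ inputs. Otherwise some $y_j\ne0$ has $B_j^\top y_j=0$. Its support is a nonempty set of edges in which every degree is even. This set contains a cycle, so it has more than $r$ elements.

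Since $m/(64k)\ge1/192$, Lemma~\ref{lem:reduction} rules out efficient learning from $n^{r/21}$ documents. A polynomial-time algorithm reads at most $n^{c}$ documents for some integer $c$, and we may take $r=21c$.
\end{proof}

\section{Statistical Query Lower Bounds}\label{sec:sq}

A statistical query learner \cite{Kea} does not see the training documents. It may ask for the mean of any function from documents to $[-1,1]$, and it receives an answer that is correct up to a given tolerance. It then outputs a predictor. We place no limit on its running time.

Define the \emph{score} of a predictor to be $\E\,q_t(x_t)$, where $t$ is uniform among the last $mw$ positions. On a uniformly random text that is independent of the predictor, the score is exactly $1/2$. The next lemma is also used in Appendix~\ref{app:reduction}.

\begin{lemma}\label{lem:score}
A predictor with average KL or $\ell_1$ error at most $\eps\le m/(64k)$ on $\cM_\sigma$ has score at least $3/4$.
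\end{lemma}

\begin{proof}
Let $e_t=\min\{p_t(0),p_t(1)\}$. Guessing the noiseless entry of $\bG\sigma(\bi)$ fails with probability $\eta/2$, so $\E e_t\le\eta/2$. Hence $\E\,p_t(x_t)=1-2\E[e_t(1-e_t)]\ge1-\eta=7/8$. The last $mw$ positions form a fraction $m/(k+m)\ge32\eps$ of the text, so the average error on them is at most $1/32$. This gives $\E|q_t(x_t)-p_t(x_t)|=\frac12\E\|q_t-p_t\|_1\le1/8$, using Pinsker's and Jensen's inequalities in the KL case.
\end{proof}

\begin{proposition}\label{prop:sq}
Let $\bG$ have distance $r\ge1$ and let $\eps\le m/(64k)$. A statistical query learner with tolerance $n^{-r/28}$ that learns every $\cM_\sigma$ to average KL or $\ell_1$ error $\eps$ makes more than $n^{r/14}/8$ queries.
\end{proposition}

\begin{proof}
Write a text as $(\bi,y)$ with $y\in\F_2^{m\times w}$, and expand a query as $\psi(\bi,y)=\sum_Y\hat\psi_\bi(Y)(-1)^{\langle Y,y\rangle}$. Its mean under $\cM_\sigma$ differs from its mean under the uniform distribution by
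\[
\Delta(\sigma)=\sum_{Y\ne0}\kappa_Y\,\E_\bi\Big[\hat\psi_\bi(Y)(-1)^{\langle\bG^\top Y,\,\sigma(\bi)\rangle}\Big],
\]
where $\kappa_Y\in[0,1]$ accounts for the noise. Choose $\sigma$ uniformly. The characters of $\sigma$ indexed by $(Y,\bi)$ and $(Y',\bi')$ are orthogonal unless $Y=Y'$ and $i_a=i'_a$ for every nonzero row $a$ of $\bG^\top Y$. There are at least $r$ such rows. The inequality $|\alpha\alpha'|\le(\alpha^2+\alpha'^2)/2$ and Parseval's identity now give
\[
\E_\sigma\Delta(\sigma)^2\le2^{-wr}\,\E_\bi\sum_Y\hat\psi_\bi(Y)^2\le2^{-wr}=n^{-r/7}.
\]
So the uniform mean is a valid answer except with probability $n^{-r/14}$.

Let the oracle return the uniform mean whenever it is valid, and suppose there are at most $n^{r/14}/8$ queries. With probability at least $7/8$, the learner outputs the predictor it would output on uniform means, which is independent of $\sigma$. A single text from $\cM_\sigma$ with $\sigma$ uniform is itself uniform. The expected score is therefore at most $1/2+1/8$, contradicting Lemma~\ref{lem:score}.
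\end{proof}

The matrices of the last two sections give $r=\Omega(1/\eps^2)$ for one tape, and arbitrarily large $r$ at $\eps=1/192$ for two tapes or three stacks.

\appendix

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

We use the following form of the planar separator theorem.

\begin{fact}[{\cite[Theorem 2]{LT}}, with uniform costs]\label{fact:sep}
For every $r\ge1$, every planar graph with $V$ vertices has a set of $O(V/\sqrt r)$ vertices whose removal leaves components with at most $r$ vertices each.
\end{fact}

Let $c=\lceil\log(nT)\rceil$, so that $b\le c$ and $2c\le\ell\le L\le T$.

\subsection{The readers}

A \emph{script} is a list of commands that drives a simulation of the source. The simulation has two private stacks, which start empty. The commands are as follows.
\begin{itemize}
\item Push a given bit on a given stack.
\item Delete the top bit of a given stack, if there is one.
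\item $\mathrm{run}(e,o,j,j')$, where $e$ is a state, $0\le o<L$ and $1\le j\le j'\le T$. This sets the state to $e$ and an \emph{output counter} to $o$, and executes $j'-j+1$ steps of the source with fresh randomness. Each emitted symbol increases the counter by one. A lookup is answered from $u$ and the prefix of $x$ whose length is the current counter, or from $u$ and all of $x$ if the counter exceeds $L$.
\item End. This command appears exactly once, in the last place.
\end{itemize}
There are eight types of command: four pushes, two deletions, run and end. We encode the type with $3$ bits and the arguments of a run command with $4c$ bits. This code is prefix-free on scripts, so the code lengths $|\beta|$ satisfy $\sum_\beta2^{-|\beta|}\le1$.

A script $\beta$ and a scope $A$ define a reader $R_{\beta,A}$ that carries out the simulation. Let $t$ be the first position of $A$ not yet guessed. When the simulation emits a symbol and its counter moves from $t-1$ to $t$, that symbol is the guess for $x_t$. Other emitted symbols are ignored. The reader gives up, and makes its remaining guesses in a fixed way, if the script ends, if a run command sets the counter to $t$ or more, or if a lookup would exceed the budget $\ell/b$. Until then the counter is less than $t$. The reader can therefore answer each lookup of the simulation by truncating the answer to one lookup of its own.

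The reader $R_A$ runs $R_{\beta,A}$ with probability $2^{-|\beta|-1}$, for each script $\beta$, and otherwise guesses uniformly. Thus
\begin{equation}\label{eq:dominate}
R_A(u,x)\ge2^{-|\beta|-1}R_{\beta,A}(u,x)\quad\text{for all }\beta,\qquad\text{and}\qquad R_A(u,x)\ge\tfrac12d^{-|A|}.
\end{equation}

\subsection{Cutting a run into pieces}

Fix $(u,x)$ with $P_T(x\mid u)>0$, since otherwise the partition into blocks will do. A \emph{run} is an initial state and a sequence of draws that emits $x$ within time $T$. Cut a run greedily into \emph{segments} of consecutive steps, closing a segment as soon as its duration reaches $c$. Each segment has duration less than $2c$, and there are at most $2T/c$ segments.

Form a graph on the segments. Join consecutive segments, and join two segments if one pops a stack item that the other pushed. This graph is planar. To see this, place the segments on a line in time order, and draw the edges of stack 1 above the line and those of stack 2 below it. Two edges of the same stack could cross only if two items were pushed and then popped in the same order, which a stack does not allow.

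Apply Fact~\ref{fact:sep} with $r=\lfloor\ell/(2c)\rfloor\ge\ell/(4c)$, and fix one separator $\mathcal C$ for each run. The \emph{pieces} of the run are the components left after removing $\mathcal C$, together with the individual segments of $\mathcal C$. Each piece has duration at most $\ell$. It therefore emits at most $\ell$ symbols and makes at most $\ell/b$ lookups.

A \emph{visit} is a maximal interval of steps that lie in one piece. Two consecutive segments outside $\mathcal C$ lie in the same piece, so there are at most $2|\mathcal C|+1$ visits. Since $T\ge\sqrt{c\ell}$, there is an integer
\[
J=O\big(T/\sqrt{c\ell}\big)
\]
such that $2|\mathcal C|+1\le J$ for every run. Call a stack item \emph{shared} if it is pushed in one piece and popped in another. One of these two operations occurs in a segment of $\mathcal C$. A step performs at most two stack operations, so there are at most $4c|\mathcal C|\le2cJ$ shared items.

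\subsection{A script for each piece}

We build the script $\beta_U$ of a piece $U$ by going through the run in time order.
\begin{itemize}
\item When another piece pushes an item that $U$ will pop, append the corresponding push command.
\item When another piece pops an item that $U$ pushed, append the corresponding delete command.
\item For a visit to $U$ that consists of steps $j,\dots,j'$ and begins in state $e$ after $o$ symbols have been emitted, append $\mathrm{run}(e,o,j,j')$.
\end{itemize}
Finally append the end command. Let $\rho_U$ be the sequence of draws that the run $\rho$ makes inside $U$.

We claim that, as long as the simulation of $\beta_U$ makes the draws $\rho_U$, it has the same states and receives the same answers as $\rho$ does in $U$. Call an item \emph{relevant} if $U$ pushes it or pops it. By induction on time, each private stack equals the true stack with the irrelevant items left out. Indeed, each push or pop of a relevant item is mirrored by a simulated step or by a command, and an item on top of a true stack is also on top of the relevant items. Operations on irrelevant items are not mirrored and do not affect the relevant ones. An item popped by $U$ is relevant, so the simulation pops the same bit. If the true stack is empty, so is the private one. The counter equals the number of symbols that $\rho$ has emitted, so lookups also agree. This proves the claim.

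It follows that the simulation makes the draws $\rho_U$ with probability equal to the product of their probabilities in $\rho$. Denote this probability by $\Pr_{\beta_U}[\rho_U]$. Bounding the probability of the initial state by $1$, we obtain
\begin{equation}\label{eq:factor}
\Pr[\rho]\le\prod_U\Pr\nolimits_{\beta_U}[\rho_U].
\end{equation}

Let $A_U$ be the union of those blocks of $x$ that are emitted entirely by $U$. It is either empty or a scope. If it is a scope and the simulation makes the draws $\rho_U$, then $R_{\beta_U,A_U}$ does not give up and guesses every symbol correctly. Call a block \emph{split} if it lies in no $A_U$. The nonempty sets $A_U$ and the split blocks form a partition $\Pi$ of $\{1,\dots,L\}$ into scopes.

There are fewer than $J$ positions $t$ for which $x_t$ and $x_{t+1}$ are emitted in different visits. Each of them accounts for at most one split block and at most two boundaries between members of $\Pi$. Hence
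\begin{equation}\label{eq:count}
\text{at most $J$ blocks are split},\qquad\sum_{A\in\Pi}\iota(A)\le2J.
\end{equation}

\subsection{Summing over runs}

The \emph{summary} of a run is the list of its scripts, ordered by the first step of each piece. Each shared item contributes two commands, each visit contributes one run command, and each piece contributes one end command. Therefore
\begin{equation}\label{eq:length}
\sum_U|\beta_U|\le12cJ+(4c+6)J\le22cJ.
\end{equation}
Since the code is prefix-free, there are fewer than $2^{22cJ+1}$ summaries. Choose a summary $\theta$ whose runs have the largest total probability.

The run commands in $\theta$ determine the initial state, the steps that belong to each piece, and the positions emitted by each piece. So $\theta$ determines the sets $A_U$ and the partition $\Pi$, and a run with summary $\theta$ is determined by its sequences $\rho_U$. Let $\mathcal D_U$ be the set of sequences $\rho_U$ that occur in these runs. By \eqref{eq:factor},
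\[
\frac{P_T(x\mid u)}{2^{22cJ+1}}\le\sum_{\rho\text{ with summary }\theta}\Pr[\rho]\le\prod_U\Pr\nolimits_{\beta_U}[\mathcal D_U]\le\prod_{U:\,A_U\ne\emptyset}R_{\beta_U,A_U}(u,x).
\]
By \eqref{eq:dominate} and \eqref{eq:length}, replacing each $R_{\beta_U,A_U}$ by $R_{A_U}$ costs a factor of at most $2^{22cJ+J}$. A split block $A$ exists only if $b\ge2$, and then $R_A(u,x)\ge\frac12d^{-b}\ge1/(2L)$. By \eqref{eq:count}, inserting the split blocks into the product costs a factor of at most $(2L)^J$, and inserting the factors $\pi(A)^2$ costs at most $(2L)^{8J}$. Since $\log(2L)\le2c$, we conclude that
\[
P_T(x\mid u)\le2^{O(cJ)}\prod_{A\in\Pi}\pi(A)^2R_A(u,x).
\]
Finally, $cJ=O(T\sqrt{c/\ell})$. \qed

\section{Proof of Corollary~\ref{cor:single}}\label{app:single}

For a large constant $C'$, let
\[
\ell=\lceil C'\tau^2\eps^{-2}\log(nS\tau/\eps)\rceil,\qquad L=\ell+\lceil C'S/\eps\rceil,\qquad T=4\tau L.
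\]
Cut the sequence into texts $x^1,x^2,\dots$ of length $L$, and run the predictor of Theorem~\ref{thm:regret} with a fixed prompt.

We compare it with a source $\cM'$ that guesses a configuration and then runs the true source. It has two extra states and starts in the first. In that state it pushes $0$ on stack 1, pushes $1$ on stack 1, or moves to the second extra state, each with probability $1/3$. The second does the same for stack 2, except that it moves to a uniformly random original state. Each configuration with at most $S$ stored bits is produced within $S+2$ steps, with probability at least $3^{-S-2}/n$.

Given $x^1,\dots,x^{i-1}$, the law of $x^i$ is a mixture over reachable configurations. Since $\tau(L+S)+S+2\le T$, the source $\cM'$ satisfies
\[
P'_T(x^i)\ge3^{-S-2}n^{-1}\Pr[x^i\mid x^1,\dots,x^{i-1}].
\]
We have $\log((n+2)T)=O(\log C'+\log(nS\tau/\eps))$, so Theorem~\ref{thm:regret} applies to $\cM'$. It bounds the total expected KL error on the first $ML$ symbols by
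\[
M\big((S+2)\log3+\log n\big)+CMT\sqrt{\log((n+2)T)/\ell}+d^{C\ell}.
\]
For $M\ge d^{C\ell}$ and $C'$ large, this is at most $\eps ML/2$. The error at each position is nonnegative, so rounding the length of a prefix up to a multiple of $L$ loses at most a factor of $2$. Since $L\le d^\ell$, the corollary follows after increasing $C$ by one. \qed

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Suppose that such a learner exists and uses $M\le n^{r/21}=2^{wr/3}$ documents. Let $Q$ be uniform on the kernel of $\bG$. A parity is biased under $Q$ exactly when it lies in the row space of $\bG$. So $Q$ is $(r-1)$-wise uniform but not $r$-wise uniform. We distinguish planted from uniform clauses for this $Q$ and $\eta=1/8$.

Given $v$ variables, let $w=\lfloor\log(v/k)\rfloor$. Fix disjoint sets $V_1,\dots,V_k$ of $2^w$ variables, and identify each of them with $\{0,1\}^w$. Keep a clause only if, for every $a$, its $a$th variable lies in $V_a$. A clause is kept with probability at least $(2k)^{-k}$, and its tuple $\bi$ is then uniform in $(\{0,1\}^w)^k$. For a uniform clause, $\bG\mathbf{s}$ is uniform and independent of $\bi$. For a planted clause, $\bG\mathbf{s}=\bG\sigma^*(\bi)$ with probability $1-\eta$, and $\bG\mathbf{s}$ is uniform otherwise.

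For $0\le j\le w$, define an experiment $\mathcal H_j$ as follows. Choose a uniform key $\sigma$, draw $M+1$ texts from $\cM_\sigma$, and replace columns $j+1,\dots,w$ of every text by uniform bits. Train the learner on the first $M$ texts. Choose $t$ uniformly among the last $mw$ positions of the final text, and accept with probability $q_t(x_t)$. Let $\alpha_j$ be the acceptance probability. Then $\alpha_0=1/2$, and $\alpha_w\ge3/4$ by Lemma~\ref{lem:score}.

One trial of the distinguisher chooses a uniform $j\in\{1,\dots,w\}$ and a uniform key $\sigma'$, and turns $M+1$ fresh kept clauses into texts. The text for a clause $(\bi,\mathbf{s})$ begins with $\bi$. Its columns before $j$ are generated as in $\cM_{\sigma'}$, and its columns after $j$ are uniform. Its column $j$ is $\bG\mathbf{s}$ plus column $j$ of $\bG\sigma'(\bi)$. The trial then trains and accepts as above.

With uniform clauses, this is the experiment $\mathcal H_{j-1}$. With planted clauses it is $\mathcal H_j$, for every $\sigma^*$, because adding $\sigma^*$ to the $j$th coordinate of the tables of a uniform key gives a uniform key. The acceptance probabilities in the two cases therefore differ by $(\alpha_w-\alpha_0)/w\ge1/(4w)$.

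The trials are independent, and the distinguisher can estimate the acceptance probability of the uniform case by generating clauses itself. So $O(w^2)$ trials separate the two cases with probability $9/10$. By Markov's inequality, $O((2k)^kw^2M)$ clauses supply these trials with probability $9/10$. The distinguisher runs in polynomial time and uses $O(v^{r/3}\log^2v)$ clauses, which contradicts Conjecture~\ref{conj}. \qed

\section{Proof of Lemma~\ref{lem:girth}}\label{app:girth}

Let $SL_2(\mathbb R)$ act on the projective line by M\"obius maps. Consider the maps $f$ that have no pole in $[0,1]$, send $[0,1]$ into $(0,2)$, and have $f'>1$ on $[0,1]$. They form an open set, which is nonempty because it contains $x\mapsto\frac32x+\frac14$.

For a nonempty reduced word $\omega$ in seven letters and their inverses, the tuples in $SL_2(\mathbb R)^7$ at which $\omega=\pm I$ form a closed real-analytic subset. It is a proper subset, because $PSL_2(\mathbb R)$ contains a free group of rank seven. It is then nowhere dense, because $SL_2(\mathbb R)^7$ is connected. We can therefore choose $f_1,\dots,f_7$ in our open set so that no nonempty reduced word of length at most $r$ acts as the identity. Each of these finitely many words has at most two fixed points. Cover all their fixed points in $[0,1]$ by a finite union $\mathcal O$ of open intervals of total length less than $1/10$.

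Take left vertices $0,\dots,a-1$ and right vertices $0,\dots,2a-1$. For each $j$, join the left vertex $i$ to the right vertex $\lfloor af_j(i/a)\rfloor$ by an edge of color $j$. Since $f_j'>1$, this right vertex is strictly increasing in $i$. Each color is thus a monotone matching with $a$ edges. We count a pair of parallel edges as a cycle of length two.

We claim that for large $a$, every left vertex $i$ on a cycle of length at most $r$ has $i/a\in\mathcal O$. Suppose not. Then for infinitely many $a$ there is a cycle with left vertices $i_0,i_1,\dots,i_h=i_0$, where $2h\le r$ and $i_0/a\notin\mathcal O$. Pass to a subsequence on which $h$ and the sequence of colors $j_1,j_1',\dots,j_h,j_h'$ are constant, and on which each $i_e/a$ converges to a point $x_e\in[0,1]$. The vertices $i_{e-1}$ and $i_e$ share a neighbor on the cycle, so
\[
\big|f_{j_e}(i_{e-1}/a)-f_{j'_e}(i_e/a)\big|<1/a,\qquad\text{and hence}\qquad f_{j_e}(x_{e-1})=f_{j'_e}(x_e).
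\]
Thus $x_0$ is fixed by $f_{j'_h}^{-1}f_{j_h}\cdots f_{j'_1}^{-1}f_{j_1}$. This word is reduced, because adjacent edges have different colors. So $x_0\in\mathcal O$. But $x_0$ is a limit of points outside the open set $\mathcal O$, which is a contradiction.

For large $a$, at most $a/7$ left vertices have $i/a\in\mathcal O$. Deleting their edges destroys all cycles of length at most $r$ and leaves at least $6a$ edges. Delete further edges until exactly $6a$ remain. \qed

\begin{thebibliography}{99}\small
\bibitem{SKLV} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. \emph{STOC}, 2018. arXiv:1612.02526.
\bibitem{GWD} A. Graves, G. Wayne and I. Danihelka. Neural Turing machines. arXiv:1410.5401, 2014.
\bibitem{JM} A. Joulin and T. Mikolov. Inferring algorithmic patterns with stack-augmented recurrent nets. \emph{NIPS}, 2015.
\bibitem{FPV} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
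\bibitem{FMG} M. Feder, N. Merhav and M. Gutman. Universal prediction of individual sequences. \emph{IEEE Transactions on Information Theory}, 38(4), 1992.
\bibitem{CFBM} S. Cifuentes, S. Figueira, A. Bendersky and M. Moroni. Probabilistic, quantum, and counter automata cannot beat deterministic automata at predicting sequences. arXiv:2612.03834, 2026.
\bibitem{HJW} Y. Han, T. Jiang and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. \emph{COLT}, 2024.
\bibitem{Sol} R. Solomonoff. A formal theory of inductive inference, Part I. \emph{Information and Control}, 7, 1964.
\bibitem{IL} R. Impagliazzo and L. Levin. No better ways to generate hard NP instances than picking uniformly at random. \emph{FOCS}, 1990.
\bibitem{KMRRSS} M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
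\bibitem{Kos} V. Kosoy. Stringological sequence prediction I: efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852, 2026.
\bibitem{Mal} E. Malach. Auto-regressive next-token predictors are universal learners. \emph{ICML}, 2024.
\bibitem{JVB} N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz and N. Srebro. A theory of learning with autoregressive chain of thought. \emph{COLT}, 2025.
\bibitem{LT} R. Lipton and R. Tarjan. Applications of a planar separator theorem. \emph{SIAM Journal on Computing}, 9(3), 1980.
\bibitem{Li} M. Li. Simulating two pushdown stores by one tape in $O(n^{1.5}\sqrt{\log n})$ time. \emph{Journal of Computer and System Sciences}, 37(1), 1988.
\bibitem{GKS} Z. Galil, R. Kannan and E. Szemer\'edi. On nontrivial separators for $k$-page graphs and simulations by nondeterministic one-tape Turing machines. \emph{Journal of Computer and System Sciences}, 38(1), 1989.
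\bibitem{AIK} B. Applebaum, Y. Ishai and E. Kushilevitz. Cryptography by cellular automata or how fast can complexity emerge in nature? \emph{ICS}, 2010.
\bibitem{BY} J. Bourgain and A. Yehudayoff. Expansion in $SL_2(\mathbb R)$ and monotone expanders. \emph{Geometric and Functional Analysis}, 23, 2013.
\bibitem{DW} Z. Dvir and A. Wigderson. Monotone expanders: constructions and applications. \emph{Theory of Computing}, 6, 2010.
\bibitem{Spi} D. Spielman. Linear-time encodable and decodable error-correcting codes. \emph{IEEE Transactions on Information Theory}, 42(6), 1996.
\bibitem{FSSW} Y. Freund, R. Schapire, Y. Singer and M. Warmuth. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem{OLL} L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. \emph{ALT}, 2017.
\bibitem{HS} D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.
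\bibitem{KMOW} P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{Kea} M. Kearns. Efficient noise-tolerant learning from statistical queries. \emph{Journal of the ACM}, 45(6), 1998.
\end{thebibliography}

\end{document}
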